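# Sharp Dimension Thresholds for Restoring Hoffman's Error Bound by a Common Linear Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao showed that instability of an error bound for a semi-infinite system is always detected by adding the same linear function to all constraints. We ask whether such a perturbation, chosen generically, also *creates* an error bound that is uniform in the right-hand side, as in Hoffman's theorem. For linear systems in $\mathbb R^n$ with a compact set $A$ of coefficient vectors, there are two thresholds. If $A$ is Ahlfors regular and not concentrated on flats, almost every perturbation succeeds if and only if $\dim A\le 1/n$. In this range we find the dimension of the exceptional set and the tail exponent of the Hoffman constant. If $A$ is any compact set with $\dim A>2$ that lies in no hyperplane, a whole open set of perturbations fails. When $\dim A=2$, the successful perturbations can still be dense. Failure is almost always drastic: for some continuous right-hand side, not even a local Hölder error bound holds.

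## 1 Introduction

We study how the error bound of a semi-infinite linear system responds to a generic perturbation of the simplest kind. The system is
$$\langle a(t),x\rangle\le b(t)\quad\text{for all }t\in T, \tag{1.1}$$
where $x\in\mathbb R^n$, $n\ge2$, $T$ is a nonempty compact metric space, and $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ are continuous. The perturbation replaces every $a(t)$ by $a(t)-u$ for one vector $u$, which we call a *tilt*.

For finite $T$, Hoffman [6] proved that the distance to the solution set of a consistent system is at most a constant times the residual, with a constant independent of $b$. Luo and Tseng [10] in 1994, and Azé and Corvellec [1] in 2002, examined the sensitivity of such constants. In 2010, Kruger, Ngai and Théra [9, 13] gave subdifferential criteria for the stability of error bounds of convex systems, later refined in [8]. Formulas for the best constant valid for all $b$ appear in [16] for finite $T$, and in the 2022 work of Camacho, Cánovas and Parra [4] for compact $T$, where no such constant need exist.

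In 2023, Wei, Théra and Yao [18] characterized stability through minimax problems (see also [19]). Two features of their paper are the starting point here. First, instability is always detected by tilts. Second, their sufficient condition for stability of the Hoffman constant [18, Theorem 4.1(a)] does not involve $b$. It reads
$$\tau(a):=\inf\Big\{\Big|\min_{|h|=1}\max_{t\in J}\langle a(t),h\rangle\Big| : \emptyset\ne J\subseteq T\text{ compact}\Big\}>0. \tag{1.2}$$

This suggests reversing the role of tilts: *does a generic tilt make (1.2), and hence Hoffman's theorem, true?* For finite $T$ it does. If $b$ and a point with zero residual are fixed, the tilts about that point with an unstable local error bound form the boundary of a convex set, so they too are negligible. Generic regularity is also known for finite semialgebraic systems [2]. These facts do not decide the question for infinite $T$ and all $b$ at once.

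We show that the answer is governed by the dimension of $A=a(T)$. The threshold for success of almost every tilt is $1/n$. The threshold beyond which an open set of tilts must fail is $2$, whatever the value of $n\ge3$. Both endpoints are settled.

The negative result above dimension $1/n$ uses the continuum Beck theorem of Bright, Ortiz and Zakharov [3], whose planar case is due to Orponen, Shmerkin and Wang [14], and a theorem of Falconer and Mattila [5]. The result above dimension $2$ uses Ren's radial projection theorem [17]. To our knowledge, the dichotomy in Theorem 3.1(ii), the two thresholds and their endpoint cases are new.

Section 2 states the results that we quote. Section 3 states and proves the main theorems. Section 4 treats regular coefficient sets, smooth convex systems and examples. Section 5 closes with remarks and open questions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf d(x,D)$ for the distance from $x$ to $D$, $\mathcal L^n$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. A *flat* is an affine subspace. The vertices of a *simplex* are affinely independent, and a single point counts as a simplex.

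Let $E\subseteq\mathbb R^n$ be nonempty and compact. We use the following notation.

- $N(E,\delta)$ is the least number of closed $\delta$-balls centered in $E$ that cover $E$.
- $\operatorname{conv}_kE$ is the compact set of convex combinations of at most $k$ points of $E$.
- $\mathcal P(E)$ is the family of hyperplanes spanned by $n$ affinely independent points of $E$. It is a $\sigma$-compact subset of the manifold of hyperplanes.

For $C=\operatorname{conv}E$ one has
$$\Big|\min_{|h|=1}\max_{p\in E}\langle p,h\rangle\Big|=\mathbf d(0,\operatorname{bdry}C),\qquad \operatorname{bdry}C\subseteq\operatorname{conv}_nE. \tag{2.1}$$
The identity follows from separation. The inclusion is Carathéodory's theorem applied in a supporting hyperplane.

Let $f:\mathbb R^n\to\mathbb R$ be convex with $S=\{f\le0\}\ne\emptyset$, and let $\bar x\in\operatorname{bdry}S$. By [9] (see also [18, Proposition 3.1]), the global and local error bound moduli satisfy
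$$\inf_{f(x)>0}\frac{f(x)}{\mathbf d(x,S)}=\inf_{f(x)>0}\mathbf d(0,\partial f(x)),\qquad
\liminf_{\substack{x\to\bar x\\ f(x)>0}}\frac{f(x)}{\mathbf d(x,S)}=\liminf_{\substack{x\to\bar x\\ f(x)>0}}\mathbf d(0,\partial f(x)). \tag{2.2}$$

Following [3], we call $E$ *non-concentrated* if $\dim(E\setminus\bigcup_iF_i)=\dim E$ for every finite family of flats with $\sum_i\dim F_i\le n-1$.

We need four results from geometric measure theory.

**Lemma 2.1** (Besicovitch–Federer; [12, Theorem 18.1]). *Let $K\subseteq\mathbb R^n$ be compact, with $\mathcal H^1(K)<\infty$ and $\mathcal H^1(K\cap\Gamma)=0$ for every embedded $C^1$ curve $\Gamma$. Then $\mathcal L^1\{\langle y,e\rangle:y\in K\}=0$ for almost every unit vector $e$.*

**Lemma 2.2** ([5, Theorem 3.2]). *Let $\mathcal E$ be a nonempty Borel family of hyperplanes. Let $B\subseteq\mathbb R^n$ be a Borel set with $\mathcal H^{n-1}(B\cap H)>0$ for every $H\in\mathcal E$. Then $\dim B\ge n-1+\min\{1,\dim\mathcal E\}$. If $\dim\mathcal E>1$, then $\mathcal L^n(B)>0$.*

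**Lemma 2.3** ([3, Theorem 1.2]). *If $E\subseteq\mathbb R^n$ is compact and non-concentrated, then $\dim\mathcal P(E)\ge n\min\{1,\dim E\}$.*

**Lemma 2.4.** *Let $E\subseteq\mathbb R^n$ be compact and $2<s<3$. Put $\pi_p(x)=(x-p)/|x-p|$.*

*(i)* ([12, Theorem 10.11]) *If $n=3$ and $0<\mathcal H^s(E)<\infty$, then for $\mathcal H^s$-almost every $p\in E$, almost every line through $p$ meets $E$ in a set of dimension $s-2$.*

*(ii)* ([17, Theorem 1.1]) *If $\dim E=s$ and $E$ lies in no flat of dimension $3$, then $\sup_{p\in E}\dim\pi_p(E\setminus\{p\})\ge s$.*

## 3 Generic Stability of Hoffman Constants under Tilts

Let $S_{a,b}$ be the solution set of (1.1), and let $f_{a,b}(x)=\max_t(\langle a(t),x\rangle-b(t))$. Put
$$\sigma(a,b)=\inf_{x\notin S_{a,b}}\frac{f_{a,b}(x)}{\mathbf d(x,S_{a,b})},\qquad 
\sigma(a)=\inf\{\sigma(a,b): b\in C(T),\ S_{a,b}\ne\emptyset\}.$$
This is the normalization of [18], in which large constants are good. The conclusion of Hoffman's theorem is $\sigma(a)>0$. The perturbations in [18] also shift $b$ by a constant, which the infimum over $b$ absorbs.

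A tilt $u$ is **stable** if there are $c,\varepsilon>0$ such that $\sigma(a')\ge c$ for every continuous $a'$ with $\|a'-(a-u)\|_\infty\le\varepsilon$.

A tilt $u$ is **wild** if, for every increasing homeomorphism $\omega$ of $[0,\infty)$, there are a continuous $b\ge0$ and a unit vector $h$ such that
$$\mathbf d(\lambda h,S_{a-u,b})=\lambda\quad\text{and}\quad f_{a-u,b}(\lambda h)\le\lambda\,\omega(\lambda)\qquad\text{for all }\lambda>0. \tag{3.1}$$
Taking $\omega(\lambda)=\lambda e^{-1/\lambda}$ gives a system with no local Hölder error bound, of any order, at its solution $0$.

Write $A=a(T)$. Let $\mathcal U$ be the set of tilts that are not stable, and let $\mathcal W\subseteq\mathcal U$ be the set of wild tilts. The first theorem says that almost every tilt is of one of these two extreme types.

**Theorem 3.1.**

*(i) $\mathcal U=\operatorname{conv}_nA=\{u:\tau(a-u)=0\}$. Moreover, $\sigma(a-u)=\mathbf d(u,\mathcal U)$ for every $u\notin\mathcal U$.*

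*(ii) $\mathcal U\setminus\mathcal W$ is contained in a countable union of hyperplanes.*

The next theorem gives the threshold for almost every tilt.

**Theorem 3.2.**

*(i) If $\liminf_{\delta\to0}\delta^{1/n}N(A,\delta)<\infty$, then almost every tilt is stable.*

*(ii) If $A$ is non-concentrated and $s=\dim A>0$, then $\dim\mathcal W\ge n-1+\min\{1,ns\}$. If in addition $s>1/n$, then $\mathcal L^n(\mathcal W)>0$.*

Stable tilts form an open set, so they are generic in the sense of Baire exactly when they are dense. For this property the threshold is different.

**Theorem 3.3.**

*(i) Suppose that $A$ lies in no hyperplane and $\dim A>2$, or that $n=2$ and $\mathcal L^2(A)>0$. Then $\mathcal W$ has nonempty interior.*

*(ii) For every $n\ge2$ there is a system with $A$ non-concentrated and $\dim A=2$ whose stable tilts are dense. Its wild tilts nevertheless have positive measure.*

We first translate stability and wildness into statements about simplices, and then estimate the size of a union of simplices.

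### 3.1 Hoffman Constants and Simplices

The first proposition is close to the formulas in [4, 16]. We include its short proof.

**Proposition 3.1.** *One has $\sigma(a)\ge\tau(a)=\mathbf d(0,\operatorname{conv}_nA)$. If $\Delta$ is a simplex with vertices in $A$ and $0\notin\Delta$, then $\sigma(a)\le\mathbf d(0,\Delta)$.*

**Proof.** By (2.1), the term of (1.2) indexed by $J$ equals $\mathbf d(0,\operatorname{bdry}\operatorname{conv}a(J))$, which is at least $\mathbf d(0,\operatorname{conv}_nA)$. If $J$ has at most $n$ elements, then $\operatorname{conv}a(J)$ is its own boundary. This proves the formula for $\tau(a)$.

Suppose that $S_{a,b}\neq\emptyset$ and $f_{a,b}(x)>0$. Then $\partial f_{a,b}(x)=\operatorname{conv}a(J)$, where $J$ is the compact set of maximizing indices. This subdifferential does not contain $0$, since $x$ is not a minimizer. Its distance from $0$ is therefore at least $\tau(a)$, and (2.2) gives $\sigma(a)\ge\tau(a)$.

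Finally, let $c=\sum_i\lambda_ia(t_i)$ be the point of $\Delta$ nearest to $0$, written as a convex combination of vertices with all $\lambda_i>0$. For $h=c/|c|$ we have $\langle a(t_i),h\rangle=|c|$. Set
$$b(t)=\max\{0,\langle a(t),h\rangle-|c|\}.$$
Then $0\in S_{a,b}$. Since $b(t_i)=0$, every solution $x$ satisfies $\langle c,x\rangle\le0$. Thus $\mathbf d(h,S_{a,b})=1$, while $f_{a,b}(h)\le|c|$. ∎

Say that a compact set $E\subseteq\mathbb R^n$ *approaches* a flat $F$ if there are points $p_m\in E\setminus F$ with $\mathbf d(p_m,F)\to0$. Consider the simplices that have at most $n$ vertices, all in $E$, and whose affine hull is approached by $E$. Let $R(E)$ be the union of their relative interiors.

**Proposition 3.2.** *Every point of $R(A)$ is a wild tilt. The set $\operatorname{conv}_nA\setminus R(A)$ is contained in a countable union of hyperplanes.*

**Proof.** Let $u\in R(A)$. Replacing $a$ by $a-u$, we may assume that $u=0$. Then $0=\sum_i\lambda_iz_i$ with $\lambda_i>0$ and $z_i\in A$, and the linear span $F$ of the $z_i$ is approached by $A$.

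Let $P$ be the orthogonal projection onto $F^\perp$, and put $r(t)=|Pa(t)|$. Choose $t_m\in T$ with $0<r(t_m)\to0$ such that $Pa(t_m)/r(t_m)$ converges to a unit vector $h\in F^\perp$. Given $\omega$, define
$$b(t)=r(t)\,\omega^{-1}(r(t)).$$

If $x\in S_{a,b}$, then $\langle z_i,x\rangle\le0$ for all $i$. The relation $\sum_i\lambda_iz_i=0$ forces equality, so $x\in F^\perp$. Dividing the constraint at $t_m$ by $r(t_m)$ and letting $m\to\infty$ gives $\langle h,x\rangle\le0$. As $0\in S_{a,b}$, it follows that $\mathbf d(\lambda h,S_{a,b})=\lambda$. On the other hand,
$$f_{a,b}(\lambda h)\le\sup_{r\ge0}r\big(\lambda-\omega^{-1}(r)\big)\le\lambda\,\omega(\lambda),$$
because the expression under the supremum is nonpositive for $r\ge\omega(\lambda)$. This proves (3.1).

For the second assertion, fix $k\le n$. Let $F$ be a flat that is spanned by $k$ affinely independent points of $A$ and is not approached by $A$. All points of $A$ sufficiently close to $F$ lie on $F$. Hence the affinely independent $k$-tuples spanning $F$ form a nonempty open subset of $A^k$. Different flats give disjoint open sets, so there are only countably many such $F$.

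Every point of $\operatorname{conv}_nA$ lies in the relative interior of a simplex with at most $n$ vertices in $A$. If the point is not in $R(A)$, it therefore lies on one of these countably many proper flats. ∎

**Remark 3.1.** For $\omega(\lambda)=\lambda$, the function $b(t)$ above is a quadratic polynomial in $a(t)$. The linear error bound thus fails for a right-hand side as regular as the coefficients.

### 3.2 The Size of a Union of Simplices

At dimension exactly $1/n$, counting simplices only shows that the $\delta$-neighborhoods of $\operatorname{conv}_nE$ have bounded volume, which gives no information. The additional ingredient is that the spanned hyperplanes form a purely unrectifiable family.

**Proposition 3.3.** *If $E\subseteq\mathbb R^n$ is compact and $\liminf_{\delta\to0}\delta^{1/n}N(E,\delta)<\infty$, then $\mathcal L^n(\operatorname{conv}_nE)=0$.*

**Proof.** We may assume that $E$ lies in no hyperplane. Then $\operatorname{conv}_nE$ is covered by the members of $\mathcal P(E)$. Given $n+1$ affinely independent points, every hyperplane misses one of them. After translation, it is thus enough to show that the members of $\mathcal P(E)$ missing the origin have a null union.

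These hyperplanes are spanned by linearly independent tuples $z=(z_1,\dots,z_n)\in E^n$. Let $Y(z)$ be the unique $y$ with $\langle y,z_i\rangle=1$ for all $i$. The hyperplane spanned by $z$ is $\{x:\langle Y(z),x\rangle=1\}$. Let $K$ be the set of all vectors $Y(z)$.

The hypothesis gives $\mathcal H^1(E^n)<\infty$ and, since $n\ge2$, also $\mathcal H^1(E)=0$. The map $Y$ is smooth on the open set of bases. Hence $K$ is a countable union of compact sets of finite $\mathcal H^1$ measure.

Let $\Gamma=g(I)$, where $I$ is an open interval and $g$ is a $C^1$ map with nowhere vanishing derivative. Suppose that $g(\theta)=Y(z)$. As $z$ is a basis, $\langle g'(\theta),z_i\rangle\ne0$ for some $i$. Thus $(\theta,z_i)$ belongs to
$$M=\{(\theta,p)\in I\times\mathbb R^n:\ \langle g(\theta),p\rangle=1,\ \langle g'(\theta),p\rangle\ne0\}.$$
By the implicit function theorem, $M$ is covered by countably many graphs $\theta=\theta_k(p)$ of $C^1$ functions on open sets $O_k\subseteq\mathbb R^n$. Consequently
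$$K\cap\Gamma\subseteq\bigcup_k(g\circ\theta_k)(E\cap O_k),$$
and the right-hand side is $\mathcal H^1$-null.

By Lemma 2.1, $\{\langle y,e\rangle:y\in K\}$ is null for almost every unit vector $e$. A point $\lambda e$ with $\lambda>0$ lies on one of our hyperplanes exactly when $1/\lambda$ belongs to this set. The union of the hyperplanes is $\sigma$-compact, and integration in polar coordinates shows that it is null. ∎

The next proof projects from one vertex at a time. Radial projections are used in a related way for volumes of simplices in [15].

**Proposition 3.4.** *Let $E\subseteq\mathbb R^n$ be compact and contained in no hyperplane. Suppose that $\mathcal L^2(E)>0$ if $n=2$, and that $\dim E>2$ if $n\ge3$. Then $R(E)$ has nonempty interior.*

**Proof.** We use induction on $n$. For $n=2$, let $E_*\subseteq E$ be the set of Lebesgue density points. Every proper flat through a point of $E_*$ is approached by $E$. Hence $\frac12(E_*+E_*)\subseteq R(E)$, and this set has nonempty interior by Steinhaus's theorem.

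Let $n\ge3$. Call a set *large* if it has positive $\mathcal H^2$ measure when $n=3$, or dimension greater than $2$ when $n\ge4$. A countable union of sets that are not large is not large.

Choose $2<s<\min\{3,\dim E\}$ and a compact $E_0\subseteq E$ with $0<\mathcal H^s(E_0)<\infty$ [12, Chapter 8]. There is $p\in E$ such that $D=\pi_p(E\setminus\{p\})$ is large. For $n=3$ this follows from Lemma 2.4(i), which gives $p$ such that $D\cup(-D)$ has full measure in the sphere. For $n\ge4$, apply Lemma 2.4(ii) to $E_0$ together with $n+1$ affinely independent points of $E$.

Translate so that $p=0$. By the Lindelöf property, some $v_1\in D$ has only large neighborhoods in $D$. Since $D$ spans $\mathbb R^n$, we can extend $v_1$ to a basis $v_1,\dots,v_n$ in $D$. Let $\ell$ be the linear functional with $\ell(v_i)=1$ for all $i$. Put $L=\{\ell=1\}$ and
$$E_c'=\{x/\ell(x):x\in E,\ \ell(x)\ge c\}\subseteq L\qquad(c>0).$$
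These compact sets increase as $c$ decreases. Their union is a diffeomorphic image of $D\cap\{\ell>0\}$, so it is large, and it contains every $v_i$. Fix $c$ so small that $E_c'$ is large and contains every $v_i$. By induction, $R(E_c')$, formed within $L\cong\mathbb R^{n-1}$, contains a nonempty relatively open set $O$.

Let $v\in O$ and $0<\lambda<c$. We can write
$$v=\sum_{i=1}^k\alpha_i\frac{x_i}{\ell(x_i)},\qquad k\le n-1,\quad\alpha_i>0,\quad\sum_i\alpha_i=1.$$
Here the $x_i\in E$ are linearly independent and satisfy $\ell(x_i)\ge c$. Moreover, $E_c'$ approaches $F\cap L$, where $F$ is the linear span of the $x_i$. Since $\sum_i\lambda\alpha_i/\ell(x_i)<1$, the point $\lambda v$ lies in the relative interior of the simplex with vertices $0,x_1,\dots,x_k$.

Choose $p_m\in E$ with $\ell(p_m)\ge c$ such that the points $p_m/\ell(p_m)$ lie outside $F\cap L$ and their distance to it tends to zero. Then $p_m\notin F$. Also $\mathbf d(p_m,F)\to0$, because $\ell$ is bounded on $E$. Thus $E$ approaches $F$, and $R(E)$ contains the open set $\{\lambda v:v\in O,\ 0<\lambda<c\}$. ∎

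To reach the endpoint $2$, we remove prescribed points from $\operatorname{conv}_n$ of the support of a measure while barely changing the measure. Let $H^{-\alpha}$ be the Sobolev space with norm
$$\|\rho\|_{-\alpha}^2=\int|\hat\rho(\xi)|^2(1+|\xi|^2)^{-\alpha}\,d\xi.$$
The construction combines Kaufman's weights near rationals with prime denominators [7] with an integrality argument in the spirit of Máthé [11].

**Proposition 3.5.** *Let $0\le\rho\in C_c^\infty(\mathbb R^n)$, $u\in\mathbb R^n$, $\alpha>(n-2)/2$ and $\varepsilon>0$. There is $0\le\rho'\in C_c^\infty(\mathbb R^n)$ such that*
$$\operatorname{supp}\rho'\subseteq\operatorname{supp}\rho,\qquad\|\rho'-\rho\|_{-\alpha}<\varepsilon,\qquad u\notin\operatorname{conv}_n(\operatorname{supp}\rho').$$

**Proof.** Take $u=0$. For $j=1,\dots,n$ in turn, we arrange that $0\notin\operatorname{conv}_j(\operatorname{supp}\rho)$ by an arbitrarily small change that does not enlarge the support. For $j=1$, multiply by a cutoff vanishing near $0$.

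*Step 1: localization.* Let $2\le j\le n$ and $d=j-1$. Put $K=\operatorname{supp}\rho$, and assume that $0\notin\operatorname{conv}_{j-1}K$. The set
$$Z=\{z\in K^j:0\in\operatorname{conv}\{z_1,\dots,z_j\}\}$$
is compact, and each of its tuples consists of distinct nonzero points.

Given $z\in Z$, choose linear coordinates $(x^0,\dots,x^{n-1})$ such that $x^0$ vanishes at no $z_i$. Choose open balls $B_i$ centered at $z_i$ whose doubles have disjoint closures contained in $\{x^0\ne0\}$. Finitely many products $B_1\times\dots\times B_j$ cover $Z$. Since supports only shrink, we may treat these products one after another. For one product, it suffices to make every choice of points $x_i\in B_i\cap\operatorname{supp}\rho'$, $i=1,\dots,j$, linearly independent.

Put $\psi(x)=(x^1,\dots,x^d)/x^0$. Fix a smooth $\phi\ge0$ of integral $1$, supported in the unit ball of $\mathbb R^d$. For $N\ge3$, let $Q_N$ be the set of primes in $[N,2N]$, and let $\eta=cN^{-d}$, with $c\in(0,1)$ to be fixed. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and let $e_j=0$. Define
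$$\Phi(y)=\sum_{m\in\mathbb Z^d}\eta^{-d}\phi\Big(\frac{y-m}\eta\Big),\qquad 
w_i(y)=\frac1{\#Q_N}\sum_{q\in Q_N}\Phi\Big(\frac{qy-e_i}2\Big).$$
Take $\chi_i\in C_c^\infty(2B_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $B_i$. Set
$$\rho'=\rho\Big(1+\sum_{i=1}^j\chi_i\,(w_i\circ\psi-1)\Big)\ge0 .$$
Below, $C$ denotes constants independent of $N$.

*Step 2: independence.* Let $x_i\in B_i\cap\operatorname{supp}\rho'$ and $y_i=\psi(x_i)$. Then $y_i\in\operatorname{supp}w_i$, so there are $q_i\in Q_N$ and $m_i\in e_i+2\mathbb Z^d$ with $|q_iy_i-m_i|\le2\eta$.

Modulo $2$, the integer vectors $(m_i,q_i)$ equal $(e_i,1)$. Their determinant is therefore odd. Since $\psi$ is bounded on the balls, all their entries are $O(N)$. The determinant of the vectors $(q_iy_i,q_i)$ thus differs from an odd integer by at most $C_0N^d\eta=C_0c$, with $C_0$ independent of $N$ and $c$.

Fix $c<1/C_0$. Then the vectors $(y_i,1)$ are linearly independent. They are multiples of the images of the $x_i$ under the linear map $x\mapsto(x^1,\dots,x^d,x^0)$. Hence the $x_i$ are linearly independent.

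*Step 3: approximation.* The function $w_i$ is $2\mathbb Z^d$-periodic with mean $1$. Its Fourier coefficients $c_k$, for $k\in\mathbb Z^d\setminus\{0\}$, satisfy
$$|c_k|\le\frac1{\#Q_N}\sum_{q\in Q_N,\ k\in q\mathbb Z^d}|\hat\phi(\eta k/q)|.$$
This sum has at most $\log_2|k|$ terms.

Since $d\le n-1$, we have $d-2\alpha<1$. Choose $\beta\in(0,1)$ with $\beta>d-2\alpha$, so that $|k|^{-2\alpha}\log_2|k|\le C|k|^{\beta-d}$. The Cauchy–Schwarz inequality, the rapid decay of $\hat\phi$ and the bound $\#Q_N\ge N/(C\log N)$ give
$$\begin{aligned}
\sum_{k\ne0}|c_k|^2|k|^{-2\alpha}
&\le\frac C{(\#Q_N)^2}\sum_{q\in Q_N}\sum_{l\ne0}|\hat\phi(\eta l)|^2|ql|^{\beta-d}\\
&\le\frac{C\,N^{\beta-d}\eta^{-\beta}}{\#Q_N}\le C N^{-(d+1)(1-\beta)}\log N .
\end{aligned}$$
The last expression tends to $0$. Regarded as a periodic function on $\mathbb R^n$ that depends on only $d$ variables, $w_i-1$ therefore tends to $0$ in $H^{-\alpha}_{\rm loc}(\mathbb R^n)$.

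The map $\psi$ consists of the first $d$ components of the diffeomorphism
$$x\mapsto(x^1/x^0,\dots,x^{n-1}/x^0,x^0)$$
defined on $\{x^0\neq0\}$. Local Sobolev convergence is preserved by smooth diffeomorphisms. Hence $\|\rho\chi_i(w_i\circ\psi-1)\|_{-\alpha}\to0$ for each $i$, and it remains to take $N$ large. ∎

### 3.3 Proofs of Theorems 3.1–3.3

**Proof of Theorem 3.1.** Proposition 3.1 gives $\tau(a-u)=\mathbf d(u,\operatorname{conv}_nA)$. It also shows that $\tau(a)$ is the least norm of a convex combination of $n$ values of $a$. Hence $\tau$ is $1$-Lipschitz for the supremum norm.

Suppose that $u\notin\operatorname{conv}_nA$. The inequality $\sigma\ge\tau$ then shows that $u$ is stable. The upper bound of Proposition 3.1, applied to a nearest simplex with at most $n$ vertices, gives $\sigma(a-u)=\mathbf d(u,\operatorname{conv}_nA)$.

Suppose instead that $u$ lies in a simplex $\Delta$ with at most $n$ vertices in $A$. There are points $v\notin\Delta$ arbitrarily close to $u$, and they satisfy $\sigma(a-v)\le|v-u|$. So $u$ is not stable. This proves (i), and (ii) follows from Proposition 3.2. ∎

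**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1(i) and Proposition 3.3.

For (ii), let $H_1,H_2,\dots$ be the hyperplanes in Theorem 3.1(ii). Put
$$B=\mathcal U\setminus\bigcup_kH_k\subseteq\mathcal W,\qquad\mathcal E=\mathcal P(A)\setminus\{H_1,H_2,\dots\}.$$
Both sets are Borel, and Lemma 2.3 gives $\dim\mathcal E\ge n\min\{1,s\}>0$. If $H\in\mathcal E$, then $\mathcal U\cap H$ contains an $(n-1)$-dimensional simplex, while each $H\cap H_k$ is $\mathcal H^{n-1}$-null. Thus $\mathcal H^{n-1}(B\cap H)>0$, and Lemma 2.2 gives both assertions. ∎

**Proof of Theorem 3.3.** Part (i) follows from Propositions 3.2 and 3.4.

For (ii), choose $n^2$ disjoint closed balls such that no hyperplane meets more than $n$ of them. Small balls around points in general position will do. Let $\rho_0\ge0$ be smooth, supported in their union, and of positive integral on each ball. Let $(u_k)$ be dense in $\mathbb R^n$, let $\alpha_k$ decrease strictly to $(n-2)/2$, and let $\varepsilon>0$. Proposition 3.5 yields smooth functions $\rho_k\ge0$ with decreasing supports such that
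$$\|\rho_k-\rho_{k-1}\|_{-\alpha_k}<2^{-k}\varepsilon,\qquad u_k\notin\operatorname{conv}_n(\operatorname{supp}\rho_k).$$

The sequence converges in $H^{-\alpha}$ for every $\alpha>(n-2)/2$. Its limit is a nonnegative distribution, hence a measure $\mu$, and it is supported in every $\operatorname{supp}\rho_k$. Since $\|\mu-\rho_0\|_{-\alpha_1}\le\varepsilon$, each of the $n^2$ balls has positive $\mu$-measure when $\varepsilon$ is small.

For $0<s<2$, the Riesz $s$-energy of $\mu$ is a constant multiple of $\int|\hat\mu(\xi)|^2|\xi|^{s-n}d\xi$, which is finite. Every Borel set of positive $\mu$-measure therefore has dimension at least $2$ [12, Chapters 8 and 12].

Take $T=A=\operatorname{supp}\mu$ and $a(t)=t$. Every $u_k$ is stable by Theorem 3.1. As $A$ lies in no hyperplane, part (i) shows that $\dim A\le2$. Hence $\dim A=2$.

Now consider finitely many flats whose dimensions sum to at most $n-1$. At most $n-1$ of them have positive dimension, and these meet at most $n(n-1)<n^2$ of the balls. The remaining flats are points, which are $\mu$-null. The part of $A$ outside the flats thus has positive $\mu$-measure, and so has dimension $2$. Therefore $A$ is non-concentrated, and Theorem 3.2(ii) gives $\mathcal L^n(\mathcal W)>0$. ∎

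## 4 Applications to Regular Coefficient Sets and Convex Systems

For $s>0$, the set $A$ is *Ahlfors $s$-regular* if it carries a measure that gives mass comparable to $r^s$ to each ball of radius $r\le1$ centered in $A$. In this case $N(A,\delta)\le C\delta^{-s}$ for $\delta\le1$, and every nonempty relatively open subset of $A$ has dimension $s$. Non-concentration then means only that $A$ is not covered by finitely many flats whose dimensions sum to at most $n-1$. In the plane, it means that $A$ is not contained in a line.

**Theorem 4.1.** *Let $A$ be Ahlfors $s$-regular and non-concentrated. The following are equivalent:*

*(a) $s\le1/n$;*

*(b) condition (1.2) holds for $a-u$, for almost every $u$;*

*(c) $\sigma(a-u)>0$ for almost every $u$;*

*(d) for almost every $u$ and every $b\in C(T)$, the system with data $(a-u,b)$ has a local Hölder error bound at each of its solutions.*

*When these conditions hold, $\dim\mathcal W=\dim\mathcal U=n-1+ns$, and*
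$$\mathcal L^n\{u:\sigma(a-u)\le\delta\}=\delta^{\,1-ns+o(1)}\qquad(\delta\to0). \tag{4.1}$$

**Proof.** Theorems 3.1 and 3.2(i) give (a)⇒(b)⇒(c), and (c)⇒(d) is clear. If $s>1/n$, Theorem 3.2(ii) contradicts (d).

Assume (a), and let $\mathcal U_\delta$ be the closed $\delta$-neighborhood of $\mathcal U$, where $\delta\le1$. By Theorem 3.1, the set in (4.1) differs from $\mathcal U_\delta$ by a null set.

Cover $A$ by $N(A,\delta)$ balls of radius $\delta$. Then $\mathcal U_\delta$ is covered by the $2\delta$-neighborhoods of the convex hulls of $n$-tuples of centers. Each such hull lies in a hyperplane and in $\operatorname{conv}A$. Hence
$$\mathcal L^n(\mathcal U_\delta)\le C\delta N(A,\delta)^n\le C'\delta^{1-ns}.$$
The upper Minkowski dimension of $\mathcal U$ is thus at most $n-1+ns$. Theorem 3.2(ii) gives $\dim\mathcal U\ge\dim\mathcal W\ge n-1+ns$. Hausdorff dimension never exceeds lower Minkowski dimension, so all these dimensions coincide. This also proves (4.1). ∎

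Since $\mathcal U$ is bounded, (4.1) remains true with $\mathcal L^n$ replaced by any nondegenerate Gaussian distribution.

The positive result extends locally to smooth convex systems. The right-hand side may then be perturbed without the inclusions between active index sets that are required in [18, Theorem 3.1(ii)].

**Corollary 4.1.** *Let $f_t$, $t\in T$, be convex and differentiable on $\mathbb R^n$, with $f_t(x)$ and $\nabla f_t(x)$ continuous in $(t,x)$. Suppose that $\max_tf_t(\bar x)=0$ and that $A=\{\nabla f_t(\bar x):f_t(\bar x)=0\}$ satisfies the hypothesis of Theorem 3.2(i). Then for almost every $u$ there are $c,\varepsilon>0$ with the following property. For every $b\in C(T)$ with $\|b\|_\infty<\varepsilon$, the system*
$$f_t(x)-\langle u,x-\bar x\rangle\le b(t),\qquad t\in T,$$
*has local error bound modulus at least $c$ at every boundary point $x_0$ of its solution set with $|x_0-\bar x|<\varepsilon$.*

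**Proof.** By Proposition 3.3, $c:=\frac12\mathbf d(u,\operatorname{conv}_nA)>0$ for almost every $u$. Let
$$g(x)=\max_t\big(f_t(x)-\langle u,x-\bar x\rangle-b(t)\big).$$
If $b_k\to0$, $x_k\to\bar x$ and $t_k$ are corresponding maximizing indices, then every cluster point $t$ of $(t_k)$ satisfies $f_t(\bar x)=0$. Hence there is $\varepsilon>0$ such that every maximizing index $t$ satisfies $\mathbf d(\nabla f_t(x),A)\le c$ whenever $\|b\|_\infty<\varepsilon$ and $|x-\bar x|<\varepsilon$.

The set $\partial g(x)$ is the convex hull of the vectors $\nabla f_t(x)-u$ over these indices. By (2.1), $\mathbf d(0,\operatorname{bdry}\partial g(x))\ge c$. If the system is consistent and $g(x)>0$, then $0\notin\partial g(x)$, so $\mathbf d(0,\partial g(x))\ge c$. Now apply (2.2). ∎

**Example 4.1** (discounted scenarios). Let $v_0,\dots,v_n$ be affinely independent and let $0<\lambda<1/2$. Impose one constraint for each infinite sequence of outcomes:
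$$T=\{0,\dots,n\}^{\mathbb N},\qquad a(t)=(1-\lambda)\sum_{k\ge0}\lambda^kv_{t_k}.$$
The set $A$ is a disjoint union of $n+1$ homothetic copies of itself with ratio $\lambda$. It is therefore Ahlfors regular of dimension $\log(n+1)/\log(1/\lambda)$. Every nonempty relatively open subset contains a homothetic copy of $A$. Hence each hyperplane meets $A$ in a nowhere dense subset, and $A$ is non-concentrated.

By Theorem 4.1, Hoffman's theorem holds after almost every tilt exactly when
$$\lambda\le(n+1)^{-n}.$$
In the plane the critical discount factor is $1/9$.

If $n\ge4$ and $(n+1)^{-1/2}<\lambda<1/2$, Theorem 3.3(i) gives a ball of wild tilts, centered at $u_0$ say. No small tilt repairs $a-u_0$. Arbitrarily small perturbations depending on $t$ do repair it: truncate the series to obtain a finite coefficient set, and then apply a small generic tilt. Thus common perturbations suffice to detect instability, but they do not always suffice to remove it.

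**Example 4.2.** Non-concentration cannot be omitted from Theorem 3.2(ii). Let $A\subseteq\mathbb R^3$ consist of two Ahlfors $s$-regular sets on two skew lines, with $1/3<s<1$. Every spanned plane contains one of the lines and a point of $A$ on the other. Hence $\dim\mathcal U\le2+s<3$, and almost every tilt is stable.

## 5 Concluding Remarks and Perspectives

Almost every tilt either gives a stable Hoffman bound for all right-hand sides or leaves some right-hand side with no Hölder error bound. The second outcome can have positive measure only if the Hausdorff or covering dimension of the coefficient set is at least $1/n$. For non-concentrated sets it must have positive measure above that value, although it can remain nowhere dense up to dimension $2$. If $T$ is connected, the Fenchel–Bunt refinement of Carathéodory's theorem gives $\mathcal U=\operatorname{conv}A$, so almost every tilt in $\operatorname{conv}A$ is wild.

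The thresholds are a finite-dimensional phenomenon. In an infinite-dimensional Banach space with norm-continuous coefficients, $\overline{\operatorname{conv}}\,A$ is compact and hence nowhere dense. Every tilt outside it satisfies (1.2).

Two questions remain open here. The set constructed for Theorem 3.3(ii) is not asserted to be Ahlfors regular, and we do not know whether regularity lowers the second threshold. We also do not know for which regular sets with $s<1/n$ the measure in (4.1) is comparable to $\delta^{1-ns}$. For $s=1/n$ it is not, since it tends to zero.

## References

1. D. Azé, J.-N. Corvellec, On the sensitivity analysis of Hoffman constants for systems of linear inequalities, *SIAM J. Optim.* 12 (2002), 913–927.
2. J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* 28 (2018), 1867–1891.
3. P. Bright, A. Ortiz, D. Zakharov, A continuum Beck-type theorem for hyperplanes, arXiv:2510.10907.
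4. J. Camacho, M. J. Cánovas, J. Parra, From calmness to Hoffman constants for linear semi-infinite inequality systems, *SIAM J. Optim.* 32 (2022), 2859–2878.
5. K. Falconer, P. Mattila, Strong Marstrand theorems and dimensions of sets formed by subsets of hyperplanes, *J. Fractal Geom.* 3 (2016), 319–329; arXiv:1503.01284.
6. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
7. R. Kaufman, On the theorem of Jarník and Besicovitch, *Acta Arith.* 39 (1981), 265–267.
8. A. Y. Kruger, M. A. López, M. Théra, Perturbation of error bounds, *Math. Program.* 168 (2018), 533–554.
9. A. Y. Kruger, H. V. Ngai, M. Théra, Stability of error bounds for convex constraint systems in Banach spaces, *SIAM J. Optim.* 20 (2010), 3280–3296.
10. Z.-Q. Luo, P. Tseng, Perturbation analysis of a condition number for linear systems, *SIAM J. Matrix Anal. Appl.* 15 (1994), 636–660.
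11. A. Máthé, Sets of large dimension not containing polynomial configurations, *Adv. Math.* 316 (2017), 691–709.
12. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
13. H. V. Ngai, A. Y. Kruger, M. Théra, Stability of error bounds for semi-infinite convex constraint systems, *SIAM J. Optim.* 20 (2010), 2080–2096.
14. T. Orponen, P. Shmerkin, H. Wang, Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem, *Geom. Funct. Anal.* 34 (2024), 164–201.
15. E. A. Palsson, G. Psaromiligkos, Pinned nonempty interior and volumes of simplices, arXiv:2607.20416.
16. J. Peña, J. C. Vera, L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, *Math. Program.* 187 (2021), 79–109.
17. K. Ren, Discretized radial projections in $\mathbb R^d$, arXiv:2309.04097.
18. Z. Wei, M. Théra, J.-C. Yao, Primal characterizations of stability of error bounds for semi-infinite convex constraint systems in Banach spaces, arXiv preprint, February 2023.
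19. Z. Wei, M. Théra, J.-C. Yao, Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687.
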